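\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\va}{\bm a}
\newcommand{\vd}{\bm d}
\newcommand{\vh}{\bm h}
\newcommand{\vp}{\bm p}
\newcommand{\vr}{\bm r}
\newcommand{\vs}{\bm s}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\vx}{\bm x}
\newcommand{\vz}{\bm z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title[A short convergence proof for the Gauss-Newton method]{A short proof of asymptotic quadratic convergence for Gauss-Newton phase retrieval}
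\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang proved that the spectrally initialized minimal-norm Gauss-Newton method solves complex phase retrieval from $O(n\log^3 n)$ Gaussian measurements without sample splitting, with incoherent iterates and an asymptotically quadratic rate. We give a short, self-contained proof of this theorem. We show that a single quantity, built from the errors and the leave-one-out distances, is essentially squared at every iteration. The proof uses concentration of the Gauss-Newton matrix at the true signal only, and it compares trajectories by subtracting two normal equations. It also gives a stronger result: $O(n\log^{3/2}n)$ measurements suffice, and the error decays doubly exponentially from the first iteration, both in norm and in every measurement.
\end{abstract}

\keywords{Phase retrieval, Gauss-Newton method, Leave-one-out, Doubly exponential convergence}
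\maketitle

\section{Introduction}

\subsection{Problem setup}
In {\em phase retrieval} one is given vectors $\va_1,\ldots,\va_m\in\C^n$ and the intensities
\[
y_j=\abs{\va_j^*\vx}^2,\qquad j=1,\ldots,m,
\]
and one seeks the signal $\vx\in\C^n$ up to a global phase. A standard way to do so is to solve the nonlinear least squares problem
\begin{equation}\label{eq:model}
\min_{\vz\in\C^n}\quad \frac1m\sum_{j=1}^m\bigl(\abs{\va_j^*\vz}^2-y_j\bigr)^2 .
\end{equation}
For Gaussian $\va_j$, Huang \cite{Huang} showed that the minimal-norm Gauss-Newton method for \eqref{eq:model} converges at an asymptotically quadratic rate, even though every iteration reuses the same data. The hard part is to keep the iterates incoherent with the $\va_j$. In \cite{Huang} this takes a long perturbation analysis of the pseudoinverses of Jacobians whose kernels move with the iterate. This paper addresses the following question: {\em Can the rate and the incoherence both be read off directly from the normal equations?}

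\subsection{Related work}
Recovery guarantees for Gaussian measurements are known for convex relaxation \cite{PhaseLift} and for gradient methods with spectral initialization, which converge linearly from $O(n\log n)$ measurements \cite{WF}, or from $O(n)$ after truncation \cite{TWF}. Sun, Qu and Wright \cite{SQW} analyzed a trust-region method whose steps are orthogonal to the direction of phase rotation. Gao and Xu \cite{GaoXu} proposed the Gauss-Newton update studied here and proved quadratic convergence for real signals with resampling. Complex signals and fixed data were treated in \cite{Huang}, which is the work closest to ours. Huang and Wang \cite{HuangWang} later considered coded diffraction patterns. They separate out the measurements on which the error exceeds a constant and obtain, with fixed data, a linear phase of $O(\log n)$ iterations followed by a quadratic phase.

Leave-one-out arguments were used in high-dimensional regression \cite{ElKaroui} and phase synchronization \cite{ZhongBoumal}. Ma, Wang, Chi and Chen \cite{MWCC} developed them for gradient descent and spectral initialization in phase retrieval, and \cite{Huang} carried them over to the Gauss-Newton method. For matrix completion, Cai, Lu and You \cite{CaiLuYou} use such an argument to show that the first $O(\log\log n)$ Riemannian Gauss-Newton iterates, started independently of the data, converge doubly exponentially in a norm that includes the entrywise error. Our rate is a phase retrieval analogue of theirs.

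\subsection{Our Contributions}
We give a new proof of the main theorem of \cite{Huang}, including its incoherence statement. It rests on three observations.

First, a stronger form of incoherence is easier to propagate. The proof in \cite{Huang} keeps the error $\vh$ in the region $\max_j\abs{\va_j^*\vh}\lesssim\sqrt{\log m}\,\norm{\vx}$, and so it needs concentration inequalities that are uniform over this region. But the spectral initializer already makes $\max_j\abs{\va_j^*\vh}$ a {\em small} multiple of $\norm{\vx}$. The Jacobian is then close to its value at $\vx$ for deterministic reasons.

Second, the phase constraint can be appended to the Jacobian as one extra row, which yields a bilinear map on a fixed space. Two Gauss-Newton steps are then compared by the single identity \eqref{eq:key}. This identity replaces the moving orthonormal bases, principal angles, Wedin's decomposition of pseudoinverses and the Sherman-Morrison formula used in \cite{Huang}.

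Third, the whole induction is one scalar inequality, $\Phi_{k+1}\le K\Phi_k^2$. Since it is quadratic, the size of $K$ does not matter, and there is no contraction factor to compute. For the same reason we can double a Gaussian threshold at each step, so one union bound covers all iterations.

The algorithm and the leave-one-out sequences are those of \cite{Huang}. So is the device of letting the next leave-one-out distance appear on both sides of an inequality. Our treatment of the initialization follows \cite{MWCC}. We quote no result from either paper: beyond elementary linear algebra and probability, we use only the three textbook facts in Lemma \ref{le:tools}.

\subsection{Notations}
The $\va_j$ are independent standard complex Gaussian vectors, so their real and imaginary parts are independent $\mathcal N(0,I_n/2)$. In particular, $\abs{\va_j^*\vv}^2$ is a standard exponential variable for every fixed unit vector $\vv$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\ip{\cdot,\cdot}$ for the inner product of $\R^{m+1}$. Both $f\lesssim g$ and $f=O(g)$ mean $f\le Cg$ for a universal constant $C$.

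Let $\dist(\vz,\vz')=\min_{\phi\in\R}\norm{\vz-\vz'e^{i\phi}}$. For $\vz'=\vx$ the minimum is attained at $\phi(\vz):=\arg(\vx^*\vz)$, where $\arg0:=0$. The {\em aligned error} of $\vz$ is
\[
\err(\vz):=e^{-i\phi(\vz)}\vz-\vx .
\]
Thus $\norm{\err(\vz)}=\dist(\vz,\vx)$, and $\vx^*(\vx+\err(\vz))$ is real and nonnegative.

\subsection{Organization}
Section \ref{sec:GN} recalls the algorithm and derives the normal equation for its error. Section \ref{sec:main} states the results, and Section \ref{sec:conv} proves them. Section \ref{sec:disc} lists open questions. Appendix A contains three deferred proofs, and Appendix B the auxiliary facts. For numerical experiments with the algorithm, see \cite{Huang}.

\section{The Gauss-Newton Method}\label{sec:GN}

Let $F(\vz)\in\R^m$ have entries $F_j(\vz)=m^{-1/2}(\abs{\va_j^*\vz}^2-y_j)$. Its Wirtinger Jacobian $A(\vz)\in\C^{m\times2n}$ has $j$-th row $m^{-1/2}[\vz^*\va_j\va_j^*,\ \vz^\top\bar{\va}_j\va_j^\top]$. In Algorithm \ref{al:GN}, $\dag$ is the Moore-Penrose pseudoinverse and $(1:n)$ selects the first $n$ entries. The eigenvector is chosen by any fixed measurable rule, so the algorithm is defined for all data.

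\begin{algorithm}[H]
\caption{The minimal-norm Gauss-Newton method of \cite{Huang}}\label{al:GN}
\begin{flushleft}
\textbf{Input:} $\va_j$ and $y_j$ for $j=1,\ldots,m$.\\
\textbf{Spectral initialization:} Set $\vz_0=\sqrt{\lambda_1/2}\,\vu_1$, where $\lambda_1$ is the largest eigenvalue of $Y=\frac1m\sum_{j=1}^my_j\va_j\va_j^*$ and $\vu_1$ is a corresponding unit eigenvector.\\
\textbf{Gauss-Newton updates:} For $k\ge0$, set $\vz_{k+1}=\vz_k-\bigl(A(\vz_k)^\dag F(\vz_k)\bigr)(1:n)$.
\end{flushleft}
\end{algorithm}

Define the real-bilinear map $B:\C^n\times\C^n\to\R^{m+1}$ by
\[
B_j(\vu,\vv)=\frac1{\sqrt m}\Re(\vu^*\va_j\va_j^*\vv)\quad(1\le j\le m),\qquad B_{m+1}(\vu,\vv)=\Im(\vu^*\vv).
\]
The errors before and after step $k$, both measured in the phase of $\vz_k$, are
\[
\vh_k:=\err(\vz_k),\qquad \vw_k:=e^{-i\phi(\vz_k)}\vz_{k+1}-\vx .
\]
The next lemma is all that we need to know about the update. The description of the step in its proof is known; see \cite{GaoXu}, \cite[Lemma 2.2]{Huang} and, for the symmetry argument, \cite[Lemma 6.1]{HuangWang}.

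\begin{lemma}\label{le:normal}
For arbitrary $\va_1,\ldots,\va_m\in\C^n$ and every $k\ge0$, the last coordinate of $2B(\vx+\vh_k,\vw_k)-B(\vh_k,\vh_k)$ is zero, and
\begin{equation}\label{eq:normal}
\ip{B(\vx+\vh_k,\vv),\ 2B(\vx+\vh_k,\vw_k)-B(\vh_k,\vh_k)}=0\qquad\text{for all }\vv\in\C^n .
\end{equation}
\end{lemma}

\begin{proof}
Write $\vz=\vz_k$. The vector $-A(\vz)^\dag F(\vz)$ is the unique shortest minimizer of $\norm{A(\vz)\vp+F(\vz)}$ over $\vp\in\C^{2n}$. The isometry $[\vp_1;\vp_2]\mapsto[\bar{\vp}_2;\bar{\vp}_1]$ preserves this objective, so the vector has the form $[\vs;\bar{\vs}]$. Hence the step $\vs=\vz_{k+1}-\vz$ is the shortest minimizer of
\begin{equation}\label{eq:LS}
\sum_{j=1}^m\bigl(2B_j(\vz,\vs)+F_j(\vz)\bigr)^2 .
\end{equation}
Adding a real multiple of $i\vz$ to $\vs$ does not change \eqref{eq:LS}, so being shortest forces $\Im(\vz^*\vs)=0$. Multiplying $\vz$ by a unimodular number multiplies $\vs$ by the same number. We may therefore assume that $\vz=\vx+\vh_k$ and $\vw_k=\vh_k+\vs$.

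Now $\Im(\vz^*\vh_k)=0$, and expanding $y_j=\abs{\va_j^*(\vz-\vh_k)}^2$ gives $F_j(\vz)=2B_j(\vz,\vh_k)-B_j(\vh_k,\vh_k)$. So the coordinates of $2B(\vz,\vw_k)-B(\vh_k,\vh_k)$ are the $m$ residuals in \eqref{eq:LS}, followed by $0$, and \eqref{eq:normal} is the normal equation of \eqref{eq:LS}.
\end{proof}

\section{Main results}\label{sec:main}

By \eqref{eq:normal}, the new error solves a least squares problem whose data are the numbers $\abs{\va_j^*\vh_k}^2$. This suggests that a step multiplies the error by at most a constant times $\max_j\abs{\va_j^*\vh_k}/\norm{\vx}$. The theorem below shows that this factor itself tends to zero rapidly.

\begin{theorem}\label{th:main}
There is a universal constant $C_0$ with the following property. Let $n\ge2$, fix $\vx\in\C^n\setminus\{0\}$ and $0<\epsilon_0<1$, and let $m\ge C_0\epsilon_0^{-3}n\log^{3/2}n$. With probability at least $1-O(m^{-9})$, the iterates of Algorithm \ref{al:GN} satisfy, for all $k\ge0$,
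\begin{subequations}\label{eq:main}
\begin{gather}
\dist(\vz_k,\vx)\le\epsilon_0^{2^k}\norm{\vx},\label{eq:maina}\\
\dist(\vz_{k+1},\vx)\le\epsilon_0^{2^k}\dist(\vz_k,\vx),\label{eq:mainb}\\
\max_{1\le j\le m}\abs{\va_j^*(\vz_k-\vx e^{i\phi(\vz_k)})}\le\epsilon_0^{2^k}\norm{\vx}.\label{eq:mainc}
\end{gather}
\end{subequations}
\end{theorem}

The main theorem of \cite{Huang} follows at once.

\begin{corollary}[{\cite[Theorem 3.1]{Huang}}]\label{co:Huang}
Fix $\vx\in\C^n\setminus\{0\}$ and $0<\epsilon_0\le\delta\le0.01$, and let $m\ge2C_0\epsilon_0^{-4}n\log^3n$. With probability at least $1-O(m^{-8})-O(me^{-1.5n})$, we have $\dist(\vz_0,\vx)\le\delta\norm{\vx}$ and, for all $k\ge0$,
\begin{gather*}
\dist(\vz_{k+1},\vx)\le\frac2{\norm{\vx}}\dist^2(\vz_k,\vx)+\epsilon_0\dist(\vz_k,\vx),\\
\max_{1\le j\le m}\abs{\va_j^*(\vz_k-\vx e^{i\phi(\vz_k)})}\le\sqrt{\log m}\,\norm{\vx}.
\end{gather*}
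\end{corollary}

\begin{proof}
For $n=1$ the probability bound is vacuous. For $n\ge2$ we have $2\log^3n\ge\log^{3/2}n$, so Theorem \ref{th:main} applies. Each assertion is weaker than the corresponding line of \eqref{eq:main}.
\end{proof}

\begin{remark}
For fixed $\epsilon_0$, the recursion in Corollary \ref{co:Huang} guarantees relative accuracy $\epsilon$ after $O(\log(1/\epsilon))$ iterations. By \eqref{eq:maina} with $\epsilon_0=1/2$, already $\lceil\log_2\log_2(1/\epsilon)\rceil$ iterations suffice for any $\epsilon<1/2$, in every dimension.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

The iterates scale with $\vx$, so we take $\norm{\vx}=1$. Set
\[
L=\log m,\qquad N=n+L,\qquad \gamma=\sqrt{\frac Nm}+\frac{NL}m .
\]
Write $m=\kappa n\log^{3/2}n$, where $\kappa\ge C_0\epsilon_0^{-3}$. Then $L\lesssim\log\kappa\,\log n$ and $N\lesssim n\log\kappa$, so $NL^{3/2}/m\lesssim\kappa^{-1}\log^{5/2}\kappa\lesssim\kappa^{-2/3}$. Consequently
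\begin{equation}\label{eq:small}
\gamma\le\sqrt L\,\gamma\lesssim C_0^{-1/3}\epsilon_0 .
\end{equation}
No implied constant depends on $C_0$. We may thus assume throughout that $\gamma$ is below any given universal constant.

For $1\le l\le m$, a superscript $(l)$ marks an object formed from the data in which $\va_l$ and $y_l$ are replaced by zero. The superscript $(0)$ refers to the original data. This defines $Y^{(l)}$, $B^{(l)}$, $\vz_k^{(l)}$, $\vh_k^{(l)}$ and $\vw_k^{(l)}$, and Lemma \ref{le:normal} applies to each of the $m+1$ data sets. We begin with some facts that do not involve the iterates.

\begin{lemma}\label{le:facts}
With probability at least $1-O(m^{-9})$,
\begin{equation}\label{eq:basic}
\max_jy_j\le10L,\qquad R:=\max_j\norm{\va_j}\lesssim\sqrt N,\qquad \frac1m\sum_{j=1}^m\va_j\va_j^*\preceq3I_n,
\end{equation}
and, for all $0\le l\le m$ and $\vv\in\C^n$,
\begin{equation}\label{eq:conc}
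\norm{Y^{(l)}-I_n-\vx\vx^*}\lesssim\gamma,\qquad 0.7\norm{\vv}\le\norm{B^{(l)}(\vx,\vv)}\le1.5\norm{\vv}.
\end{equation}
\end{lemma}

\begin{proof}
This is proved in Section \ref{sec:facts}.
\end{proof}

\subsection{Error Contraction}
Let $\mu(\vu):=\max\{\norm{\vu},\abs{\va_1^*\vu},\ldots,\abs{\va_m^*\vu}\}$. By \eqref{eq:basic}, for all $\vu,\vv\in\C^n$ and $0\le l\le m$,
\begin{equation}\label{eq:product}
\norm{B^{(l)}(\vv,\vu)}=\norm{B^{(l)}(\vu,\vv)}\le\mu(\vu)\Bigl(\frac1m\sum_{j=1}^m\abs{\va_j^*\vv}^2+\norm{\vv}^2\Bigr)^{1/2}\le2\mu(\vu)\norm{\vv}.
\end{equation}

\begin{lemma}\label{le:contract}
Assume \eqref{eq:basic} and \eqref{eq:conc}. If $0\le l\le m$ and $\mu(\vh_k^{(l)})\le0.1$, then
\begin{gather}
\tfrac12\norm{\vv}\le\norm{B^{(l)}(\vx+\vh_k^{(l)},\vv)}\le2\norm{\vv}\qquad\text{for all }\vv\in\C^n,\label{eq:cond}\\
\norm{\vh_{k+1}^{(l)}}\le\norm{\vw_k^{(l)}}\le2\mu(\vh_k^{(l)})\norm{\vh_k^{(l)}}.\label{eq:contract}
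\end{gather}
\end{lemma}

\begin{proof}
We drop the superscript. The bounds \eqref{eq:cond} follow from \eqref{eq:conc}, because $\norm{B(\vh_k,\vv)}\le0.2\norm{\vv}$ by \eqref{eq:product}. Taking $\vv=\vw_k$ in \eqref{eq:cond} and \eqref{eq:normal} and using the Cauchy-Schwarz inequality, we get
\[
\norm{\vw_k}\le2\norm{B(\vx+\vh_k,\vw_k)}\le\norm{B(\vh_k,\vh_k)}\le2\mu(\vh_k)\norm{\vh_k}.
\]
Finally, $\norm{\vh_{k+1}}=\dist(\vz_{k+1},\vx)\le\norm{\vw_k}$.
\end{proof}

\subsection{Leave-One-Out Sequences}
It remains to control $\mu(\vh_k)$. Put $t_k=2^k\sqrt{10L}$. For $l\ge1$ the vectors $\vh_k^{(l)}$ and $\vw_k^{(l)}$ are independent of $\va_l$. Hence, outside an event of probability at most $2m\sum_{k\ge0}e^{-t_k^2}=O(m^{-9})$,
\begin{equation}\label{eq:indep}
\abs{\va_l^*\vh_k^{(l)}}\le t_k\norm{\vh_k^{(l)}},\quad \abs{\va_l^*\vw_k^{(l)}}\le t_k\norm{\vw_k^{(l)}}\qquad\text{for all }k\ge0,\ 1\le l\le m .
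\end{equation}
For the rest of this section we assume \eqref{eq:basic}, \eqref{eq:conc} and \eqref{eq:indep}, and the argument is deterministic. With maxima over $0\le l\le m$, define
\begin{align*}
\Phi_k&:=t_k\max_l\norm{\vh_k^{(l)}}+2R\max_l\norm{\vh_k^{(l)}-\vh_k},\\
\Psi_k&:=t_k\max_l\norm{\vw_k^{(l)}}+2R\max_l\norm{\vw_k^{(l)}-\vw_k}.
\end{align*}
For every $j$ and $l$ we have $\abs{\va_j^*\vh_k^{(l)}}\le\abs{\va_j^*\vh_k^{(j)}}+R\norm{\vh_k^{(l)}-\vh_k^{(j)}}\le\Phi_k$, and the same argument applies to $\vw_k^{(l)}$. Since $t_k\ge1$, it follows that
\begin{equation}\label{eq:incoh}
\mu(\vh_k^{(l)})\le\Phi_k,\qquad\mu(\vw_k^{(l)})\le\Psi_k\qquad\text{for all }k\ge0,\ 0\le l\le m .
\end{equation}

\subsection{Incoherence by Induction}
The next two lemmas give the inductive step and the base case.

\begin{lemma}\label{le:square}
There is a universal constant $K\ge10$, independent of $C_0$, such that $\Phi_k\le1/K$ implies $\Phi_{k+1}\le K\Phi_k^2$.
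\end{lemma}

\begin{proof}
This is proved in Section \ref{sec:square}.
\end{proof}

\begin{lemma}\label{le:init}
The spectral initialization satisfies $\Phi_0\lesssim\sqrt L\,\gamma$.
\end{lemma}

\begin{proof}
This is proved in Section \ref{sec:init}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
The bounds \eqref{eq:basic}, \eqref{eq:conc} and \eqref{eq:indep} hold together with probability at least $1-O(m^{-9})$. By Lemma \ref{le:init} and \eqref{eq:small}, $K\Phi_0\le\epsilon_0$ if $C_0$ is large enough. Lemma \ref{le:square} and induction give $K\Phi_k\le\epsilon_0^{2^k}$ for all $k$. So $\mu(\vh_k)\le\epsilon_0^{2^k}/10$ by \eqref{eq:incoh}. This contains \eqref{eq:maina} and \eqref{eq:mainc}, and \eqref{eq:mainb} then follows from \eqref{eq:contract}. \qed

\section{Discussions}\label{sec:disc}
The argument above recovers the theorem of \cite{Huang} by keeping the error small in every measurement. It also makes progress on two questions raised there, without settling either.

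The first concerns the rate. The bound \eqref{eq:maina} is R-quadratic convergence with dimension-free constants. We do not prove the Q-quadratic inequality $\dist(\vz_{k+1},\vx)\lesssim\dist^2(\vz_k,\vx)/\norm{\vx}$.

The second is whether $O(n\log n)$ measurements suffice. Lemmas \ref{le:facts}--\ref{le:square} need only that $\gamma$ be small, which holds at that sample size. The extra factor $\sqrt{\log n}$ comes from Lemma \ref{le:init} alone.

\section{Appendix A: Proofs of Technical Results}

\subsection{Proof of Lemma \ref{le:facts}}\label{sec:facts}
Each $y_j$ exceeds $10L$ with probability $m^{-10}$. Apply Lemma \ref{le:tools}(i) with $t=\sqrt{20L}$ to real and imaginary parts. It shows that a $p\times q$ standard complex Gaussian matrix has norm at most $\sqrt2(\sqrt p+\sqrt q+\sqrt{20L})$ with probability at least $1-4m^{-10}$. We use this for each $\va_j$ and for the matrix $[\va_1,\ldots,\va_m]$. Since $N/m$ is small, \eqref{eq:basic} holds with probability $1-O(m^{-9})$.

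Both parts of \eqref{eq:conc} come from the real quadratic form $Q(\vv)=\sum_{j=1}^mB_j(\vx,\vv)^2$ on $\C^n\cong\R^{2n}$, because
\begin{equation}\label{eq:Q}
\vv^*Y\vv=Q(\vv)+Q(i\vv),\qquad\norm{B(\vx,\vv)}^2=Q(\vv)+(\Im(\vx^*\vv))^2 .
\end{equation}
Let $\vv=\alpha\vx+\vv_\perp$ be a unit vector, with $\vx^*\vv_\perp=0$. As $\va_j^*\vx$ and $\va_j^*\vv_\perp$ are independent, $\E Q(\vv)=2(\Re\alpha)^2+\frac12\norm{\vv_\perp}^2$. Therefore
\begin{equation}\label{eq:mean}
\E Y=I_n+\vx\vx^*,\qquad\tfrac12\le\E\norm{B(\vx,\vv)}^2\le2 .
\end{equation}

We bound the fluctuation of $Q$ by the usual truncation and net argument (compare \cite{WF}). Let $X_j=mB_j(\vx,\vv)^2\,\mathbf 1_{\{y_j\le10L\}}$, and note that $mB_j(\vx,\vv)^2\le y_j\abs{\va_j^*\vv}^2$. For integers $p\ge2$, H\"older's inequality gives
\[
\E X_j^p\le(10L)^{p-2}\,\E\bigl[y_j^2\abs{\va_j^*\vv}^{2p}\bigr]\le(10L)^{p-2}(p+2)!\le12\,p!\,(20L)^{p-2}.
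\]
By Lemma \ref{le:tools}(ii) with $t=10N$, we have $\abs{\frac1m\sum_jX_j-\E X_1}\lesssim\gamma$ with probability at least $1-2e^{-10N}$. On the event \eqref{eq:basic}, $\frac1m\sum_jX_j=Q(\vv)$. Moreover, $\abs{\E Q(\vv)-\E X_1}\le\sqrt{24}\,m^{-5}\lesssim\gamma$ by the Cauchy-Schwarz inequality. A union bound over the net of Lemma \ref{le:tools}(iii) costs $2\cdot9^{2n}e^{-10N}\le2m^{-10}$ and yields
\[
\sup_{\norm{\vv}=1}\abs{Q(\vv)-\E Q(\vv)}\lesssim\gamma .
\]
Finally, replacing $\va_l$ by zero changes $Q(\vv)$ by at most $10LR^2/m\lesssim\gamma$ for unit $\vv$. Since $\gamma$ is small, \eqref{eq:conc} follows from \eqref{eq:Q} and \eqref{eq:mean}. \qed

\subsection{Proof of Lemma \ref{le:square}}\label{sec:square}
Write $\Phi=\Phi_k\le0.1$ and $\Psi=\Psi_k$. By \eqref{eq:incoh}, Lemma \ref{le:contract} applies for every $l$, and so
\begin{equation}\label{eq:first}
t_k\max_l\norm{\vw_k^{(l)}}\le2\Phi^2 .
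\end{equation}
To bound the other term of $\Psi$, fix $l\ge1$. Let $\vh=\vh_k$, $\vw=\vw_k$ and $\vz=\vx+\vh$, and let $\vh',\vw',\vz'$ be the same objects for the $l$-th data set. Put
\[
\vd=\vh-\vh'=\vz-\vz',\qquad\vv=\vw'-\vw,\qquad\vr=2B(\vz',\vw')-B(\vh',\vh').
\]
The map $B^{(l)}$ is $B$ with its $l$-th coordinate set to zero. Hence Lemma \ref{le:normal} for the $l$-th data set says that $r_{m+1}=0$ and $\ip{B(\vz',\vv),\vr}=B_l(\vz',\vv)r_l$. Using \eqref{eq:normal} for the original data, and then bilinearity, we obtain
\begin{equation}\label{eq:key}
\begin{split}
2\norm{B(\vz,\vv)}^2&=\ip{B(\vz,\vv),\ 2B(\vz,\vw')-B(\vh,\vh)}\\
&=\underbrace{\ip{B(\vz,\vv),\ 2B(\vd,\vw')-B(\vh,\vd)-B(\vd,\vh')}}_{T_1}\\
&\qquad+\underbrace{\ip{B(\vd,\vv),\vr}}_{T_2}+\underbrace{B_l(\vz',\vv)\,r_l}_{T_3}.
\end{split}
\end{equation}

By \eqref{eq:cond}, \eqref{eq:product} and \eqref{eq:incoh},
\[
\abs{T_1}\le8(\Psi+\Phi)\norm{\vd}\norm{\vv}.
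\]
For the other two terms let $\omega_j=1+\abs{\va_j^*\vx}$. By \eqref{eq:incoh}, we have $\abs{\va_j^*\vz'}\le\omega_j$ and $\sqrt m\,\abs{r_j}\le2\omega_j(\Psi+\Phi^2)$ for $j\le m$. Since $\omega_j^2\le2+2y_j$, the bounds \eqref{eq:basic} and \eqref{eq:conc} give $\omega_l^2\lesssim L$ and
\[
\frac1m\sum_{j=1}^m\omega_j^2\abs{\va_j^*\vv}^2\le(6+2\norm{Y})\norm{\vv}^2\lesssim\norm{\vv}^2 .
\]
With the Cauchy-Schwarz inequality in the first line, it follows that
\begin{align*}
\abs{T_2}&\le\frac{2(\Psi+\Phi^2)}m\sum_{j=1}^m\abs{\va_j^*\vd}\cdot\omega_j\abs{\va_j^*\vv}\lesssim(\Psi+\Phi^2)\norm{\vd}\norm{\vv},\\
\abs{T_3}&\le\frac{2(\Psi+\Phi^2)}m\,\omega_l^2R\norm{\vv}\lesssim\frac{RL}m(\Psi+\Phi^2)\norm{\vv}.
\end{align*}
The left side of \eqref{eq:key} is at least $\frac12\norm{\vv}^2$ by \eqref{eq:cond}. As $2R\norm{\vd}\le\Phi$ and $R^2L/m\lesssim\gamma$, we conclude that
\[
2R\norm{\vw_k^{(l)}-\vw_k}\lesssim(\Psi+\Phi)\Phi+\gamma(\Psi+\Phi^2).
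\]
Take the maximum over $l$ and add \eqref{eq:first}. For a universal constant $C\ge1$, this gives
\[
\Psi\le C\Phi^2+C(\Phi+\gamma)\Psi .
\]
Let $K=14C$. If $\Phi\le1/K$ and $\gamma$ is small, then $C(\Phi+\gamma)\le\frac12$, and hence $\Psi\le2C\Phi^2$.

It remains to realign the phases. By \eqref{eq:contract}, $\norm{\vh_{k+1}^{(l)}}\le\norm{\vw_k^{(l)}}\le\frac12$ for all $l$. Each $\vz_{k+1}^{(l)}$ is a unimodular multiple of $\vx+\vw_k^{(l)}$, so Lemma \ref{le:align} gives $\norm{\vh_{k+1}^{(l)}-\vh_{k+1}}\le7\norm{\vw_k^{(l)}-\vw_k}$. Since $t_{k+1}=2t_k$, we obtain $\Phi_{k+1}\le7\Psi\le K\Phi^2$. \qed

\subsection{Proof of Lemma \ref{le:init}}\label{sec:init}
By \eqref{eq:conc}, Lemma \ref{le:eig} applies to any two of the matrices $Y^{(l)}$ and $I_n+\vx\vx^*$. The choice $M=Y^{(l)}$, $M'=I_n+\vx\vx^*$, $\vz'=\vx$ gives $\norm{\vh_0^{(l)}}\lesssim\gamma$ for $0\le l\le m$. For $l\ge1$, choose next $M=Y$, $M'=Y^{(l)}$, $\vz'=\vx+\vh_0^{(l)}$. Together with Lemma \ref{le:align}, \eqref{eq:basic} and \eqref{eq:indep}, this gives
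\[
\norm{\vh_0^{(l)}-\vh_0}\le7\dist(\vz_0,\vz_0^{(l)})\lesssim\frac{y_l\norm{\va_l}}m\abs{\va_l^*(\vx+\vh_0^{(l)})}\lesssim\frac{RL^{3/2}}m .
\]
Therefore $\Phi_0\lesssim\sqrt L\,\gamma+NL^{3/2}/m\lesssim\sqrt L\,\gamma$. \qed

\section{Appendix B: Auxiliary Lemmas}

\begin{lemma}\label{le:tools}
Let $t>0$.
\begin{enumerate}
\item[(i)] \cite[Corollary 5.35]{Vershynin} A $p\times q$ matrix with independent $\mathcal N(0,1)$ entries has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-2e^{-t^2/2}$.
\item[(ii)] (Bernstein's inequality \cite[Theorem 2.10]{BLM}) Let $X_1,\ldots,X_m$ be i.i.d.\ real random variables with $\E\abs{X_1}^p\le\frac12p!\,\sigma^2b^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-t}$,
\[
\Bigl|\frac1m\sum_{j=1}^mX_j-\E X_1\Bigr|\le\sqrt{\frac{2\sigma^2t}m}+\frac{bt}m .
\]
\item[(iii)] \cite[Lemmas 5.2 and 5.4]{Vershynin} There is a set $\mathcal S$ of at most $9^d$ unit vectors in $\R^d$ such that $\sup_{\norm{\vv}=1}\abs{q(\vv)}\le2\max_{\vv\in\mathcal S}\abs{q(\vv)}$ for every quadratic form $q$ on $\R^d$.
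\end{enumerate}
\end{lemma}

Phase alignment is Lipschitz near the signal. A similar lemma appears in \cite[Appendix B]{Huang}.

\begin{lemma}\label{le:align}
If $\norm{\vx}=1$ and $\dist(\vz,\vx)\le\frac12$, then $\norm{\err(\vz)-\err(\vz')}\le7\dist(\vz,\vz')$ for all $\vz'\in\C^n$.
\end{lemma}

\begin{proof}
Let $\vp=\vx+\err(\vz)$ and $\vp'=\vx+\err(\vz')$. Then $\norm{\vp}\le\frac32$, $\beta:=\vx^*\vp\ge\frac12$ and $\beta':=\vx^*\vp'\ge0$. Choose $\abs{\alpha}=1$ with $D:=\dist(\vz,\vz')=\norm{\alpha\vp-\vp'}$. We have $\abs{\beta-\beta'}\le\abs{\alpha\beta-\beta'}\le D$, so $\abs{\alpha-1}\le2D/\beta\le4D$. Hence $\norm{\vp-\vp'}\le D+\abs{\alpha-1}\norm{\vp}\le7D$.
\end{proof}

The last lemma is the Davis-Kahan residual bound \cite{DavisKahan}, adapted to scaled eigenvectors.

\begin{lemma}\label{le:eig}
Let $\norm{\vx}=1$, and let $M,M'$ be Hermitian matrices within spectral distance $\frac14$ of $I_n+\vx\vx^*$. Let $\lambda,\lambda'$ be their largest eigenvalues, with unit eigenvectors $\vu,\vu'$. Then $\vz=\sqrt{\lambda/2}\,\vu$ and $\vz'=\sqrt{\lambda'/2}\,\vu'$ satisfy
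\[
\dist(\vz,\vz')\lesssim\norm{(M-M')\vz'}.
\]
\end{lemma}

\begin{proof}
By the min-max principle, $\lambda,\lambda'\in[\frac74,\frac94]$ and the other eigenvalues of $M$ are at most $\frac54$. Rotate $\vu$ so that $\vu^*\vu'=\cos\theta$ with $0\le\theta\le\pi/2$, and let $\rho=\norm{(M-M')\vu'}$. Expanding $\vu'$ in an eigenbasis of $M$ gives
\[
\rho^2=\norm{(M-\lambda'I_n)\vu'}^2\ge(\lambda-\lambda')^2\cos^2\theta+\tfrac14\sin^2\theta .
\]
Since $\abs{\lambda-\lambda'}\le\frac12$, we get $\abs{\lambda-\lambda'}\le\rho$ and $\norm{\vu-\vu'}\le\sqrt2\sin\theta\le2\sqrt2\,\rho$. Thus $\norm{\vz-\vz'}\lesssim\rho\lesssim\norm{(M-M')\vz'}$.
\end{proof}

\end{document}
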